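# Resolvent complexity of common solutions of variational inclusions with a shared maximal monotone mapping

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $m\ge2$ variational inclusions $0\in A_ix+Rx$ in an infinite-dimensional Hilbert space. The $A_i$ are known $1$-inverse strongly monotone mappings, $R$ is maximal monotone, and there is a common solution of norm at most $D$. We count the evaluations of the resolvent of $R$, with step sizes at most $2$, made by a deterministic method. For general $R$, fewer than $m$ evaluations guarantee no bound below $D$ for the largest residual. If $R$ is a subdifferential, the best bound after $N\le m/4$ evaluations is of order $D\min\{1,\sqrt m/N\}$. If the $A_i$ are also gradients, the best bound for the largest optimality gap is of order $mD^2/N^2$ for every $N$. For each fixed family of constant mappings, not all equal, and all large $N$, this order becomes $\kappa D^2/N^2$, where $\kappa-1$ is the Minkowski measure of asymmetry of the convex hull of the constants.

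*Keywords:* Variational inclusion; Common solution; Resolvent; Oracle complexity; Measure of asymmetry.

## 1. Introduction

Let $H$ be an infinite-dimensional real Hilbert space. A mapping $A:H\to H$ is $\alpha$-inverse strongly monotone if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in H.$$
Given such mappings $A_1,\dots,A_m$ and one maximal monotone mapping $R:H\to2^H$, we study the following problem: find $x\in H$ such that
$$0\in A_ix+Rx,\qquad i=1,\dots,m.\tag{1.1}$$
Its solution set is denoted by $\Omega$. After multiplying all the mappings by one constant, we may assume that $\alpha=1$. We write $J_{R,s}=(I+sR)^{-1}$ and measure the error in the $i$th inclusion by the residual
$$\rho_i(x)=\|x-J_{R,1}(x-A_ix)\|.$$

If $R=\partial g$ and $A_i=\nabla\psi_i$ with $\psi_i$ convex, then (1.1) asks for a common minimizer of the functions $\psi_i+g$. In this case we also use the optimality gap
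$$\Gamma_i(x)=(\psi_i+g)(x)-\inf(\psi_i+g).$$
Here and below, $g$ is proper, convex and lower semicontinuous.

In 2011, Yao, Cho and Liou [18] combined one variational inclusion with equilibrium and fixed point problems. Witthayarat, Cho and Kumam [16] then added a second inclusion with the same $R$. The part of their algorithm which involves $R$ is
$$z_n=J_{R,s_2}(u_n-s_2Bu_n),\qquad y_n=J_{R,s_1}(z_n-s_1Az_n),\tag{1.2}$$
where $s_1,s_2<2$ when $A$ and $B$ are $1$-inverse strongly monotone. Each inclusion thus receives its own resolvent evaluation, although $R$ is the same in both. We ask whether this is necessary:

*Can $m$ inclusions which share $R$ be solved approximately with fewer than $m$ resolvent evaluations in total? If so, how many are needed?*

**Definition 1.1.** Fix $A_1,\dots,A_m$ and $D>0$. We call $R$ *admissible* if $\Omega$ contains a point of norm at most $D$. An *$N$-step method* knows $D$ and the $A_i$, and may perform any computation with them. It learns about $R$ only through $N$ values $J_{R,s_k}z_k$, where $(z_k,s_k)\in H\times(0,2]$ is determined by the earlier answers. Its output is a point $x\in H$ determined by the $N$ answers.

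For one inclusion, the optimal orders are known. Park and Ryu [14] determined the optimal residual, of order $1/N$, for resolvent methods. The order $1/N^2$ for the gap is attained by the methods of Güler [8] and Beck and Teboulle [3], and Jang, Das Gupta and Ryu [10] found the exact bound. For several convex functions, Woodworth and Srebro [17] and Carmon et al. [5] proved lower bounds for minimizing the average and the maximum, respectively. In those works each function has its own oracle, so that $m$ calls are needed just to inspect the data.

Khuangsatung and Kangtunyakarn [11] proposed to treat (1.1) by averaging the $A_i$. Ha et al. [9] showed that the analogous averaging of equilibrium problems can create false solutions. Example 4.1 shows that this can also happen in (1.1).

The closest quantitative work is that of Kretzu, Ullrich and Efroni [12] on the largest gap of convex functions with a common minimizer. They obtain rates independent of $m$ when the optimal values are known and every objective is evaluated at each iteration. They also prove a lower bound growing with $m$ for one method, namely equal weighting with Polyak steps. Our lower bounds concern all the methods of Definition 1.1, which are not given the optimal values.

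In this paper we answer the question as follows.

* For general $R$, at least $m$ evaluations are needed to guarantee any residual bound below $D$ (Theorem 3.3).
* For $R=\partial g$, the number of evaluations needed for residual $\varepsilon<D/18$ is of exact order $\sqrt m\,D/\varepsilon$ whenever this quantity is at most $m$ (Corollary 3.5).
* For $R=\partial g$ and a fixed family of constant mappings, the role of $m$ is played by the asymmetry of the family (Theorem 3.2).

The upper bounds adapt known acceleration techniques. The main contribution is the lower bound in Theorem 3.2, where a single evaluation may carry information about all the inclusions at once.

## 2. Preliminaries

We use standard facts on monotone mappings, conjugates and Moreau envelopes from [2]. For a nonempty closed convex set $Z$, we write $P_Z$, $N_Z$ and $\iota_Z$ for its projection, normal cone and indicator function.

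**Lemma 2.1.** [3] *Let $\psi$ be convex with an $L$-Lipschitz gradient and let $p$ minimize $\psi+g$. The method FISTA, started at $0$, uses $N$ evaluations of $J_{\partial g,1/L}$ to produce a point $x$ with*
$$(\psi+g)(x)-(\psi+g)(p)\le\frac{2L\|p\|^2}{(N+1)^2}.$$

**Lemma 2.2.** *If $a\in\partial g(p)$, then, for all $x\in H$,*
$$\|x-J_{\partial g,1}(x+a)\|^2\le g(x)-g(p)-\langle a,x-p\rangle.$$

*Proof.* Put $\phi=g-\langle a,\cdot\rangle$ and $x'=J_{\partial g,1}(x+a)$. Then $x-x'\in\partial\phi(x')$, so $\phi(x)\ge\phi(x')+\|x-x'\|^2\ge\phi(p)+\|x-x'\|^2$. $\square$

**Lemma 2.3.** *Let $\mathcal Q$ be a finite nonempty set of continuous affine functions, let $F=\iota_Z+\max_{q\in\mathcal Q}q$ and let $R=\partial F^*$. Then $J_{R,s}z=z-s\xi$ if and only if*
$$\xi=P_Z\big((z-\nabla q)/s\big)$$
*for some convex combination $q$ of those members of $\mathcal Q$ which attain the maximum at $\xi$.*

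*Proof.* The first equality means that $z-s\xi\in\partial F(\xi)$. This subdifferential is the union of the sets $\nabla q+N_Z(\xi)$ over all such $q$. $\square$

Now let $K=\operatorname{conv}\{a_1,\dots,a_m\}$, where the $a_i\in H$ are not all equal. Let $\omega>0$ be the minimal width of $K$ within its affine hull. Let $\mathcal H$ be the set of continuous affine functions $h$ on $H$ with
$$\nabla h\in\operatorname{span}(K-K),\qquad\min_Kh=0,\qquad\max_Kh=1.$$
This is a compact subset of a finite-dimensional space, and $\|\nabla h\|\le1/\omega$ for $h\in\mathcal H$. Define $\kappa$ by
$$\frac1\kappa=\max_{c\in K}\min_{h\in\mathcal H}h(c).\tag{2.1}$$
The number $\kappa-1$ is the Minkowski measure of asymmetry of $K$; see [7]. Taking $c=\frac1m\sum a_i$ gives $\kappa\le m$. If the $a_i$ are affinely independent, their barycentric coordinates show that $\kappa=m$. If $K$ is centrally symmetric, then $\kappa=2$.

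**Lemma 2.4.** (1) *There is $c\in K$ such that $\max_K\phi\le\kappa\,\phi(c)$ for every affine function $\phi$ which is nonnegative on $K$.*

(2) *There are finitely many $h_j\in\mathcal H$ and $\pi_j>0$ with $\sum_j\pi_j=1$ and $\sum_j\pi_jh_j\le1/\kappa$ on $K$.*

*Proof.* Let $c$ attain the maximum in (2.1). On $K$ we can write $\phi=\beta+\beta'h$ with $\beta,\beta'\ge0$ and $h\in\mathcal H$, which gives (1). Assertion (2) follows from the minimax theorem for $(c,h)\mapsto h(c)$ on $K\times\operatorname{conv}\mathcal H$. $\square$

## 3. Main Results

We begin with an algorithm which evaluates one resolvent of $R$ per iteration, even for infinitely many inclusions. It applies the accelerated scheme of Auslender and Teboulle [1] to the Moreau envelope of $g$, with a monotone term added in the spirit of Chen, Lan and Ouyang [6].

**Theorem 3.1.** *Let $R=\partial g$ and let $\{A_i\}$ be a finite or countable family of $1$-inverse strongly monotone mappings. Let $w_i>0$ satisfy $\sum w_i=1$ and $\sum w_i\|A_i0\|<\infty$, and put $A=\sum w_iA_i$. Set $x_0=0$, $z_0=\bar z_0=-\frac12A0$ and, for $n\ge1$,*
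$$\begin{cases}
y_n=\frac{n-1}{n+1}\bar z_{n-1}+\frac2{n+1}z_{n-1},\qquad v_n=2(y_n-J_{R,1/2}y_n),\\[2pt]
u_n+\frac{n-2}4Au_n=z_{n-1}-\frac n4v_n,\qquad z_n=u_n-\frac12Au_n,\\[2pt]
\bar z_n=\frac{n-1}{n+1}\bar z_{n-1}+\frac2{n+1}z_n,\qquad x_n=\frac{n-1}{n+1}x_{n-1}+\frac2{n+1}u_n.
\end{cases}\tag{3.1}$$
*Then, for every $p\in\Omega$ and $N\ge1$,*
$$\Big(\sum_iw_i\,\rho_i(x_N)^2\Big)^{1/2}\le\frac{11\|p\|}N.$$

*Proof.* Define the pseudometric $\delta(x,y)=(\sum_iw_i\|A_ix-A_iy\|^2)^{1/2}$. Then
$$\|Ax-Ay\|^2\le\delta(x,y)^2\le\langle Ax-Ay,x-y\rangle.\tag{3.2}$$
Hence the equation for $u_n$ has a unique solution, by the contraction principle if $n=1$ and by Minty's theorem if $n\ge2$. Solving it requires no further information about $R$.

Put $t_n=n/4$ and $T_n=n(n+1)/8$, and write $\mathbb E\,b_n=T_N^{-1}\sum_{n=1}^Nt_nb_n$. Then
$$\bar z_N=\mathbb E\,z_n,\qquad x_N=\mathbb E\,u_n,\qquad z_n=z_{n-1}-t_n(v_n+Au_n).$$

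**Step 1.** We derive the basic inequality. The envelope $M(z)=\min_x\{g(x)+\|x-z\|^2\}$ is convex, its gradient is $2$-Lipschitz, and $v_n=\nabla M(y_n)$. Also, $\bar z_n-y_n=\frac{t_n}{T_n}(z_n-z_{n-1})$ and $t_n^2/T_n\le\frac12$. The descent lemma and convexity therefore give, for every $z\in H$,
$$T_n\big(M(\bar z_n)-M(z)\big)\le T_{n-1}\big(M(\bar z_{n-1})-M(z)\big)+t_n\langle v_n,z_n-z\rangle+\tfrac12\|z_n-z_{n-1}\|^2.$$
Substituting $t_nv_n=z_{n-1}-z_n-t_nAu_n$ and summing, we obtain
$$M(\bar z_N)-M(z)+\mathbb E\langle Au_n,z_n-z\rangle\le\frac{\|z_0-z\|^2-\|z_N-z\|^2}{2T_N}.\tag{3.3}$$

**Step 2.** We take $z=z^*:=p-\frac12Ap$ in (3.3). The set $Rp$ is closed and convex, so it contains $-Ap$. Thus $J_{R,1/2}z^*=p$. By (3.2), $\|z_0-z^*\|\le\|p\|$. Put
$$x'=J_{R,1/2}\bar z_N,\qquad v'=2(\bar z_N-x'),\qquad G_i=g(x')-g(p)+\langle A_ip,x'-p\rangle\ge0,$$
and define nonnegative numbers $P,Q,S,\eta$ by
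$$P^2=\sum_iw_iG_i,\qquad Q=\tfrac12\|v'+Ap\|,\qquad S^2=\mathbb E\,\delta(u_n,p)^2,\qquad\eta^2=\frac{\|p\|^2}{2T_N}.$$
Since $M(\bar z_N)=g(x')+\frac14\|v'\|^2$ and $M(z^*)=g(p)+\frac14\|Ap\|^2$, expansion gives
$$M(\bar z_N)-M(z^*)+\langle Ap,\bar z_N-z^*\rangle=P^2+Q^2.$$
Moreover, $\langle Au_n-Ap,z_n-z^*\rangle\ge\frac12\delta(u_n,p)^2$ by (3.2). Hence (3.3) yields
$$P^2+Q^2+\tfrac12S^2\le\eta^2\tag{3.4}$$
and $\|z_N-z^*\|\le\|p\|$. The last bound holds for every $N$, so $\|z_0-\bar z_N\|\le2\|p\|$.

**Step 3.** We take $z=\bar z_N$ in (3.3). With $b=\mathbb E\,Au_n$, we get
$$4\eta^2\ge\mathbb E\langle Au_n-Ax_N,u_n-x_N\rangle-\tfrac12\mathbb E\|Au_n-b\|^2\ge\tfrac12\mathbb E\,\delta(u_n,x_N)^2.$$
Here we used (3.2) and $\mathbb E\|Au_n-b\|^2\le\mathbb E\|Au_n-Ax_N\|^2$. It follows that $\delta(x_N,p)\le S+\sqrt8\,\eta$. Also, $x_N-x'=\frac12(v'+b)$, so $\|x_N-x'\|\le Q+\frac12S$.

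**Step 4.** We estimate the residuals. Both $J_{R,1}$ and $I-J_{R,1}$ are nonexpansive, so Lemma 2.2 gives
$$\rho_i(x_N)\le\sqrt{G_i}+\|x_N-x'\|+\|A_ix_N-A_ip\|.$$
By Step 3, (3.4) and the Cauchy–Schwarz inequality,
$$\Big(\sum_iw_i\rho_i(x_N)^2\Big)^{1/2}\le P+Q+\tfrac32S+\sqrt8\,\eta\le\big(\sqrt{13/2}+\sqrt8\big)\eta.$$
Since $\eta\le2\|p\|/N$, the theorem follows. $\square$

With equal weights, Theorem 3.1 bounds every residual by $11\sqrt m\,\|p\|/N$. We show next that the factor $\sqrt m$ cannot be removed, already for constant mappings. When $A_i\equiv-a_i$, we take $\psi_i=-\langle a_i,\cdot\rangle$ in the definition of $\Gamma_i$.

**Theorem 3.2.** *Let $A_i\equiv-a_i$, where $a_1,\dots,a_m\in H$ are not all equal. Let $\kappa$ and $\omega$ be as in Section 2, and let $N\ge1$.*

(1) *There is an $N$-step method whose output satisfies, for every admissible $R=\partial g$,*
$$\rho_i(x)^2\le\Gamma_i(x)\le\frac{\kappa D^2}{(N+1)^2},\qquad i=1,\dots,m.$$

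(2) *Suppose that $N^2\ge\kappa D/\omega$. For every $N$-step method there is an admissible $R=\partial g$ for which the output satisfies*
$$\max_i\Gamma_i(x)\ge\frac{\kappa D^2}{160N^2}.$$

(3) *Suppose in addition that $\omega\ge D$ and $N\le\kappa/4$. For every $N$-step method there is an admissible $R=\partial g$ for which the output satisfies*
$$\max_i\rho_i(x)\ge\frac D{18}\min\Big\{1,\frac{\sqrt\kappa}N\Big\}.$$

Following Nemirovsky and Yudin [13], we answer the queries first, using a new orthogonal direction each time, and define $g$ afterwards. Our construction keeps one candidate solution for each function $h_j$ of Lemma 2.4. Each query moves the $j$th candidate by an amount proportional to $\sqrt{1+\kappa h_j}$, evaluated at the subgradient revealed by the answer. At the end we select a candidate which has moved little. This last averaging argument resembles the lower bound for quantum search in [4].

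*Proof.* **Step 1.** We prove (1). Let $p\in\Omega$ with $\|p\|\le D$, and let $c$ be as in Lemma 2.4. Apply Lemma 2.1 with $\psi=-\langle c,\cdot\rangle$ and $L=\frac12$. The affine function $a\mapsto g(x)-g(p)-\langle a,x-p\rangle$ is nonnegative on $K$, because $K\subset\partial g(p)$. Its value at $a_i$ is $\Gamma_i(x)$, and its value at $c$ is at most $D^2/(N+1)^2$. Lemmas 2.4 and 2.2 now give (1).

**Step 2.** We set up the construction for (2) and (3). Put $X=\operatorname{span}K$, $Y=X^\perp$ and $Z=K+Y$. The projection $P_Z$ projects the $X$-component onto $K$ and leaves the $Y$-component unchanged. Take $h_j,\pi_j$ from Lemma 2.4 and put
$$\phi_j=1+\kappa h_j,\qquad\gamma^2=\frac{D^2}{10N},\qquad\Delta=\frac{\gamma^2}{16N}=\frac{D^2}{160N^2}.$$
The gradients of the $\phi_j$ lie in $X$. Hence
$$\phi_j\ge1\quad\text{and}\quad\sum_j\pi_j\phi_j\le2\quad\text{on }Z.\tag{3.5}$$

At the $k$th query $(z_k,s_k)$, choose a unit vector $e_k\in Y$ orthogonal to $z_k$ and to the vectors $e_l,\xi_l$ $(l<k)$ constructed earlier. We shall construct a point $\xi_k\in Z$, an affine function $q_k$ and numbers $\theta_{kj}\ge0$, and give the answer $z_k-s_k\xi_k$. Write
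$$y_{kj}=\gamma\sum_{l\le k}\sqrt{\phi_j(\xi_l)}\,e_l,\qquad r_{kj}=\Delta\phi_j+\langle y_{kj},\cdot\rangle,$$
$$\Theta_{kj}=\sum_{l\le k}\theta_{lj},\qquad S_k=\{j:\Theta_{kj}<\pi_j/2\},$$
where empty sums are zero. We require the following properties.

(a) $\xi_k=P_Z((z_k-\nabla q_k)/s_k)$.

(b) $q_k=\Delta\sum_j\sigma_j\phi_j+\langle y,\cdot\rangle$ for some $y\in\operatorname{span}\{e_1,\dots,e_k\}$ and some $\sigma_j$ with $0\le\sigma_j\le\Theta_{kj}\le\pi_j/2$.

(c) $q_{l'}(\xi_l)\le q_l(\xi_l)$ and $r_{kj}(\xi_l)\le q_l(\xi_l)$ for all $l,l'\le k$ and $j\in S_k$.

(d) $\sum_j\theta_{kj}\le1/(8N)$.

If (d) holds up to the index $k\le N$, then
$$\sum_{j\notin S_k}\pi_j\le2\sum_j\Theta_{kj}\le\tfrac14.\tag{3.6}$$
In particular, $S_k\ne\emptyset$.

**Step 3.** We construct the $k$th answer, assuming (a)–(d) for the earlier indices. Call
$$q_1,\dots,q_{k-1}\quad\text{and}\quad\langle y_{k-1,j},\cdot\rangle\quad(j\in S_{k-1})$$
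the *old* functions. For a parameter $v\in K$, call
$$r_{k-1,j}+\gamma\sqrt{\phi_j(v)}\,\langle e_k,\cdot\rangle\quad(j\in S_{k-1})$$
the *new* functions. Let $\Lambda$ be the polytope of probability vectors on the combined list which give the $j$th new function weight at most $\pi_j/2-\Theta_{k-1,j}$.

Given $\lambda\in\Lambda$, form the corresponding convex combination $q$ and put $\xi=P_Z((z_k-\nabla q)/s_k)$. The $X$-component of $\nabla q$ does not depend on $v$, so neither does that of $\xi$. We take $v$ to be this component of $\xi$. Then $\phi_j(v)=\phi_j(\xi)$, and $v,q,\xi$ depend continuously on $\lambda$.

Let $V(\lambda)$ be the vector of values at $\xi$ of the old and new functions. By Brouwer's theorem, the mapping $\lambda\mapsto P_\Lambda(\lambda+V(\lambda))$ has a fixed point $\lambda$. This point maximizes $\langle V(\lambda),\cdot\rangle$ on $\Lambda$. Let $q_k,\xi_k$ be the corresponding $q,\xi$. Let $\theta_{kj}$ be the weight of the $j$th new function, and put $\theta_{kj}=0$ for $j\notin S_{k-1}$. The new functions are now exactly the $r_{kj}$ with $j\in S_{k-1}$, and (a) and (b) hold by construction.

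**Step 4.** We verify (c) and (d). Let $V_0$ be the largest value of an old function at $\xi_k$. The maximality of $\lambda$ has two consequences.

* Every function of positive weight has value at least $V_0$ at $\xi_k$. Otherwise its weight could be moved to a best old function.
* If $j\in S_k$, then $r_{kj}(\xi_k)\le V_0$. Indeed, the weight of $r_{kj}$ is below its upper bound, and the old functions carry total weight at least $\frac12$, so some weight could be moved from them to $r_{kj}$.

The first consequence gives $q_k(\xi_k)\ge V_0$. Together with the second, this proves (c) for $l=k$.

For $l<k$ and $j\in S_{k-1}$, we have $e_k\perp\xi_l$, and so
$$\langle y_{k-1,j},\xi_l\rangle\le r_{k-1,j}(\xi_l)=r_{kj}(\xi_l)\le q_l(\xi_l).$$
Thus every old or new function is at most $q_l(\xi_l)$ at $\xi_l$. The same holds for their convex combination $q_k$, and (c) follows.

To prove (d), suppose that some $\theta_{kj}$ is positive. Among such indices choose $j$ with the smallest $\phi_j(\xi_k)$. By (a) and the choice of $e_k$,
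$$\langle\xi_k,e_k\rangle=-\frac\gamma{s_k}\sum_{j'}\theta_{kj'}\sqrt{\phi_{j'}(\xi_k)}.$$
The first consequence above then gives
$$0\le r_{kj}(\xi_k)-\langle y_{k-1,j},\xi_k\rangle\le\phi_j(\xi_k)\Big(\Delta-\frac{\gamma^2}{s_k}\sum_{j'}\theta_{kj'}\Big).$$
Hence $\sum_{j'}\theta_{kj'}\le s_k\Delta/\gamma^2\le1/(8N)$.

**Step 5.** We define $g$. Let $x$ be the output after the $N$ answers. By (3.5),
$$\sum_j\pi_j\|y_{Nj}\|^2\le2N\gamma^2=D^2/5.$$
By Markov's inequality and (3.6), the indices $j\in S_N$ with $\|y_{Nj}\|^2\le4D^2/5$ have $\pi$-mass greater than $\frac12$. For (2), fix any such $j$. For (3), note that, for each $k$, the indices with $h_j(\xi_k)>\frac12$ have mass at most $2/\kappa$. Since $2N/\kappa\le\frac12$, we can then choose $j$ so that also
$$h_j(\xi_k)\le\tfrac12,\qquad k=1,\dots,N.\tag{3.7}$$

Choose a unit vector $e\in Y$ orthogonal to $x$ and to all $e_k,\xi_k$. Put
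$$\tau=\kappa\Delta,\qquad\varepsilon=\min\{D/4,\sqrt{\tau/2}\},$$
$$q^*=r_{Nj}+\varepsilon\langle e,\cdot\rangle,\qquad q_k'=q_k+\tau(2h_j-1)+\varepsilon\langle e,\cdot\rangle.$$
For (2), let $\mathcal Q=\{q_1,\dots,q_N,q^*\}$. For (3), add $q_1',\dots,q_N'$ to this set. Define
$$F=\iota_Z+\max_{q\in\mathcal Q}q,\qquad g=F^*,\qquad R=\partial g.$$
By (c), and by (3.7) in case (3), the function $q_k$ attains the maximum at $\xi_k$. By (a) and Lemma 2.3, all our answers are true values of the resolvents of $R$. Therefore the method, applied to $R$, outputs $x$.

On $K$, property (b) and (3.5) give
$$q_k\le\Delta,\qquad q_k'\le\Delta+\tau h_j=q^*.\tag{3.8}$$
Thus $F=q^*$ on $K$, while $F\ge q^*$ on $H$. The point $p=\nabla q^*=\tau\nabla h_j+y_{Nj}+\varepsilon e$ therefore belongs to every $\partial F(a_i)$, that is, $p\in\Omega$. The hypothesis $N^2\ge\kappa D/\omega$ gives $\tau/\omega\le D/160$, so
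$$\|p\|^2\le\Big(\frac1{160^2}+\frac45+\frac1{16}\Big)D^2<D^2.$$
Hence $R$ is admissible.

**Step 6.** We prove (2). Choose $i$ with $h_j(a_i)=1$. Then
$$\inf(g-\langle a_i,\cdot\rangle)=-F(a_i)=-\Delta-\tau.$$
At the point $\zeta=a_i-(\tau/\varepsilon)e\in Z$, (3.8) gives $F(\zeta)\le\Delta$. Since $x\perp e$,
$$g(x)\ge\langle\zeta,x\rangle-F(\zeta)\ge\langle a_i,x\rangle-\Delta.$$
Thus $\Gamma_i(x)\ge\tau=\kappa D^2/(160N^2)$.

**Step 7.** We prove (3). Again choose $i$ with $h_j(a_i)=1$, and put $\xi=x+a_i-J_{R,1}(x+a_i)$. Then $\rho_i(x)=\|\xi-a_i\|$. By Lemma 2.3, $\xi=P_Z(x+a_i-\nabla q)$ for a convex combination $q$ of functions attaining the maximum at $\xi$. Let $t$ be the total weight of $q^*,q_1',\dots,q_N'$ in $q$. Then $\langle\xi,e\rangle=-t\varepsilon$.

If $t=1$, then $\|\xi-a_i\|\ge\varepsilon$. If $t<1$, some $q_k$ attains the maximum at $\xi$, so $q_k'(\xi)\le q_k(\xi)$. This means that
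$$\tau(2h_j(\xi)-1)\le t\varepsilon^2\le\tau/2.$$
Hence $h_j(\xi)\le\frac34$, and $\|\xi-a_i\|\ge\omega/4\ge\varepsilon$. In both cases $\rho_i(x)\ge\varepsilon$, and (3) follows because $\sqrt{320}<18$. $\square$

The next result shows that Theorem 3.1 has no analogue for general maximal monotone mappings.

**Theorem 3.3.** *Let $b_1,\dots,b_m\in H$, $m\ge2$, be distinct vertices of their convex hull, let $0<D'<D$, and let $A_i\equiv-Lb_i$. If $L$ is sufficiently large, then for every $N$-step method with $N<m$ there is an admissible maximal monotone $R$ for which the output satisfies $\max_i\rho_i(x)\ge D'$. This remains true if all step sizes $s_k>0$ are allowed.*

*Proof.* Put $a_i=Lb_i$ and define $K,X,Y$ as before. Every vertex of $K$ is exposed. Hence there are affine functions $\ell_j$ on $X$ with $\ell_j(a_j)=\max_K\ell_j=1$ such that the sets
$$K_j=\{v\in K:\ell_j(v)>-1\}$$
are pairwise disjoint. Choosing them for $L=1$ and rescaling, we have $\|\nabla\ell_j\|=O(1/L)$. Fix a unit vector $e\in Y$ and put, for $\sigma=\pm1$,
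$$G_0=\{v+te:v\in K,\ |t|\le D\},\qquad G_{j,\sigma}=\{v+te\in G_0:\sigma t\ge D\ell_j(v)\}.$$

For each of these sets $G$, define $R_G$ by
$$v+n\in R_G(u+y)\iff u+n\in N_G(v+y)\qquad(u,v\in X,\ y,n\in Y).$$
This is the partial inverse of $N_G$ in the sense of Spingarn [15]. It is maximal monotone, since exchanging $u$ and $v$ preserves the inner products in the definition of monotonicity. For $z=z'+z''$ with $z'\in X$ and $z''\in Y$, the definition gives
$$J_{R_G,s}z=z'-sv+y,\tag{3.9}$$
where $v+y$ is the unique minimizer of $\|sv-z'\|^2+\|y-z''\|^2$ on $G$.

Apply the method to $R_{G_0}$. Each query produces a point $v$ which lies in at most one $K_j$. Since $N<m$, some $K_j$ contains none of these points. All the minimizers then lie in both $G_{j,1}$ and $G_{j,-1}$. So the method receives the same answers for these two sets and has the same output $x=u+y$, where $u\in X$ and $y\in Y$.

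Choose $\sigma$ with $\sigma\langle y,e\rangle\le0$, and let $G=G_{j,\sigma}$ and $R=R_G$. The point $p=\sigma De$ satisfies $a_i+p\in G$, and hence $a_i\in Rp$, for every $i$. Thus $R$ is admissible.

By (3.9), $\rho_j(x)$ is the distance from $a_j+y$ to a point of $G$. The affine function $v+y'\mapsto D\ell_j(v)-\sigma\langle y',e\rangle$ is nonpositive on $G$ and is at least $D$ at $a_j+y$. Therefore
$$\rho_j(x)\ge D\big(1+D^2\|\nabla\ell_j\|^2\big)^{-1/2},$$
which exceeds $D'$ for large $L$. $\square$

To combine these theorems, put
$$E_{\rm mon}(m,N)=\sup_{A_1,\dots,A_m}\ \inf_{N\text{-step methods}}\ \sup_{R\text{ admissible}}\ \max_i\rho_i(x).$$
Define $E_{\rm sub}(m,N)$ in the same way, with $R$ restricted to subdifferentials.

**Corollary 3.4.** *If $1\le N<m$, then $D\le E_{\rm mon}(m,N)\le2D$. If $1\le N\le m/4$, then*
$$\frac D{18}\min\Big\{1,\frac{\sqrt m}N\Big\}\le E_{\rm sub}(m,N)\le11D\min\Big\{1,\frac{\sqrt m}N\Big\}.$$

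*Proof.* The mapping $J_{R,1}(I-A_i)$ is nonexpansive and fixes every point of $\Omega$, so $\rho_i(0)\le2D$. This and Theorem 3.1 with $w_i=1/m$ give the upper bounds. For the lower bounds, apply Theorems 3.3 and 3.2(3) to a sufficiently large dilate of $m$ affinely independent points. For such a family, $\kappa=m$ and $\omega\ge mD$. $\square$

**Corollary 3.5.** *Let $0<\varepsilon<D/18$ and $m\ge(D/\varepsilon)^2$. Consider the least $N$ such that, for every family $A_1,\dots,A_m$, some $N$-step method guarantees $\max_i\rho_i(x)\le\varepsilon$.*

(1) *For subdifferentials, $\sqrt m\,D/(18\varepsilon)\le N\le\lceil11\sqrt m\,D/\varepsilon\rceil$.*

(2) *For general maximal monotone mappings, $m\le N\le m(1+2D^2/\varepsilon^2)$.*

*Proof.* The upper bound in (1) follows from Theorem 3.1. The lower bound follows from Corollary 3.4 if $N\le m/4$, and from $m/4\ge\sqrt m\,D/(4\varepsilon)$ otherwise.

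Corollary 3.4 also gives the lower bound in (2). For the upper bound, start at $0$ and compute all $m$ residuals. While some $\rho_i(x)$ exceeds $\varepsilon$, replace $x$ by $J_{R,1}(x-A_ix)$ and repeat. Since $J_{R,1}$ and $I-A_i$ are firmly nonexpansive, each replacement decreases $\|x-p\|^2$ by at least $\frac12\rho_i(x)^2$ for every $p\in\Omega$. So there are at most $2D^2/\varepsilon^2$ replacements. $\square$

**Corollary 3.6.** *Let $m\ge2$ and $N\ge1$. Consider the problems with admissible $R=\partial g$ and $A_i=\nabla\psi_i$, where the $\psi_i$ are convex with $1$-Lipschitz gradients. The optimal worst-case value of $\max_i\Gamma_i(x)$ for $N$-step methods on this class lies between*
$$\frac{mD^2}{160N^2}\qquad\text{and}\qquad\frac{2mD^2}{(N+1)^2}.$$

*Proof.* The lower bound is Theorem 3.2(2) for the family used in Corollary 3.4. For the upper bound, apply Lemma 2.1 to $\psi=\frac1m\sum\psi_i$. Since there is a common minimizer, the gap of $\psi+g$ equals $\frac1m\sum\Gamma_i$. $\square$

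Thus, in this model, no adaptive choice of weights improves the worst-case gap of the accelerated method with equal weights by more than an absolute constant.

**Remark 3.7.** (1) Theorem 3.2 needs a bound on the step sizes. The single evaluation $x=J_{R,s}(sc)$ minimizes $g-\langle c,\cdot\rangle+\frac1{2s}\|\cdot\|^2$, and hence gives $\Gamma_i(x)\le\kappa D^2/(2s)$ for every $i$.

(2) We have not determined the order of $E_{\rm sub}(m,N)$ for $N>m/4$. Nor do we know whether randomized methods can improve the orders in Theorem 3.2.

## 4. Examples

**Example 4.1.** Averaging the two mappings in (1.2) can create false solutions when $R$ is not a subdifferential. On $\mathbb R^2$, let
$$R(x_1,x_2)=\{(-x_2,\ x_1+t):t\in\partial|\cdot|(x_2)\},\qquad A\equiv(0,-1),\qquad B\equiv(0,1).$$
The mapping $R$ is maximal monotone, being the sum of a skew linear mapping and a subdifferential. The zero sets of $A+R$ and $B+R$ are $[0,2]\times\{0\}$ and $[-2,0]\times\{0\}$, so $\Omega=\{0\}$. However, the zero set of $\frac12(A+B)+R$ is $[-1,1]\times\{0\}$.

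**Example 4.2.** Let $m=10^6$ and $A_i\equiv-a_i$, where the $a_i$ are the vertices of a sufficiently large regular polygon or simplex. Theorems 3.2 and 3.3 give the following bounds on the number of resolvent evaluations needed to guarantee $\max_i\rho_i(x)\le D/100$.

| $K$ | $\kappa$ | $R$ a subdifferential | $R$ maximal monotone |
|---|---|---|---|
| regular polygon | $2$ | at most $141$ | at least $10^6$ |
| simplex | $10^6$ | between $5556$ and $10^5$ | at least $10^6$ |
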